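# A Sharp Lower Bound on Chaos in Random Networks of Bistable Units: Slow Mean-Field Activity and Weakly Coupled Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random networks of bistable units, with self-coupling $s>1$ and gain $g$, can produce activity in which units flip only rarely. We ask whether such activity can also be weakly chaotic, and find a barrier at the Lyapunov exponent $(s-1)/2$. Consider any stationary solution of the noise-free mean-field equations that is determined by its past input and has a nonnegative autocorrelation decaying to zero. Its mean-field exponent is at least $(s-1)/2-K_s g/\sqrt{\tau_c}$, where $\tau_c$ is a correlation time and $K_s$ depends only on $s$. The exponent converges to $(s-1)/2$ along any sequence of such solutions with $\tau_c\to\infty$ and $g\le s(s-1)/2$. We do not prove that these solutions exist. For the network of $N$ units driven by white noise of amplitude $\sigma$, we need no mean-field assumption. Its maximum Lyapunov exponent, which is negative at $g=0$, tends to the same value $(s-1)/2$ when $N\to\infty$, $g\to0$ and $\sigma\to0$, in that order.

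## Introduction

Neural circuits maintain activity for times much longer than the time constants of their neurons. Random firing-rate networks offer two ways of doing this. The first is to tune the gain $g$ close to the onset of chaos. The correlation time then diverges, and the maximum Lyapunov exponent vanishes like $(g-1)^2/2$ (Sompolinsky et al., 1988). The second, introduced by Stern et al. (2014), is to give each unit a self-coupling $s>1$ that makes it bistable. These authors found numerically that the time between flips and the width of the autocorrelation can become very large. They measured positive Lyapunov exponents in simulations, and they suggested using the slow activity for tasks that need long-lasting coherence. The long time scales were explored further by Stern et al. (2023).

Here we ask how far the second mechanism can be pushed. Does slowing the flips make the Lyapunov exponent small, as tuning the gain does? We show that it does not, in two settings. One is the noise-free mean-field theory, for solutions that are determined by their past input and have nonnegative, decaying autocorrelations. The other is the large finite network with weak noise and still weaker coupling.

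The reason is the same in both settings. A unit remains near its unstable state for a time $T$ with probability about $e^{-(s-1)T}$, and while there it amplifies perturbations by $e^{(s-1)T}$. Random connections sum the squares of perturbations, so the squared perturbation of the network grows like $e^{(s-1)T}$. The rarity of flips affects only the prefactor.

Mean-field exponents are known for networks without self-coupling (Sompolinsky et al., 1988; Crisanti and Sompolinsky, 2018), where noise suppresses chaos (Schuecker et al., 2018). Theories of the full Lyapunov spectrum have appeared recently (Clark, 2026; Wang and Dai, 2026). The closest ideas come from work on the coupling sensitivity of chaos (Daido, 1984). Physical arguments and simulations show that coupling many units can raise the exponent by a finite amount, which is governed by moments of the single-unit amplification (Cook and Derrida, 1990; Takeuchi et al., 2011; Velasco et al., 2021). Ginelli et al. (2011) traced chaos in a Hamiltonian mean-field model to particles near a separatrix. Rigorous positive exponents are known for a fixed number of noisy, strongly expanding coupled maps (Blumenthal et al., 2020). To our knowledge, neither the value $(s-1)/2$ nor the bounds below have been obtained before.

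We state the results first, then analyze the mean-field equations, and finally treat the finite network.

## The Model and Main Results

Let $\phi=\tanh$ and $f(x)=-x+s\phi(x)$. The network obeys

$$dx_i=\Big(f(x_i)+g\sum_{j\ne i}J_{ij}\phi(x_j)\Big)dt+\sigma\,dW_i,\qquad i=1,\dots,N. \tag{1}$$

The off-diagonal elements of $J$ are independent Gaussians with mean 0 and variance $1/N$, its diagonal is zero, and the $W_i$ are independent Brownian motions. The model of Stern et al. (2014) is the case $\sigma=0$.

Throughout, $s>1$ is fixed and $a=s-1$. Because $f'=s\phi'-1=a-s\phi^2$, we have $-1<f'\le a$. The amplification along the trajectory of one unit is

$$M(t,u)=\exp\int_u^t f'(x(t'))\,dt'.$$

### The Mean-Field Exponent

For $\sigma=0$, the stationary mean-field equations are

$$\dot x=f(x)+\eta,\qquad R(t):=\mathbb E\,\eta(0)\eta(t)=g^2C(t),\qquad C(t):=\mathbb E\,\phi(x(0))\phi(x(t)). \tag{2}$$

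Here $g>0$, and $\eta$ is a centered stationary Gaussian process with continuous paths. We call a solution *dynamic* if it has two properties.

- **(D1)** $x(t)$ is the limit in probability, as $t_0\to-\infty$, of the trajectory with input $\eta$ started from $0$ at time $t_0$.
- **(D2)** $C(0)>0$, $C\ge0$, and $C(t)\to0$ as $t\to\infty$.

We define the correlation time $\tau_c$ as the largest number for which

$$C(t)\ge C(0)\,(1-|t|/\tau_c)\quad\text{for all }t.$$

Rare flips make $\tau_c$ large. Indeed, $C(0)-C(t)\le |t|\,\mathbb E|d\phi(x)/dt|$, and $\frac12\mathbb E|d\phi(x)/dt|$ is the rate $\nu$ at which $\phi(x)$ crosses a level, averaged over levels in $(-1,1)$. Thus $\tau_c\ge C(0)/(2\nu)$.

An infinitesimal perturbation obeys the mean-field equation

$$\dot v=f'(x)v+\zeta,\qquad \mathbb E\,\zeta(t)\zeta(u)=g^2\,\mathbb E\,w(t)w(u),\qquad w=\phi'(x)v. \tag{3}$$

The process $\zeta$ is centered Gaussian, $v(0)$ is standard normal, and $\eta$, $\zeta$ and $v(0)$ are independent. The covariance of $\zeta$ is uniquely determined, because it solves a linear Volterra equation. We define

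$$\lambda_{\rm MF}=\limsup_{t\to\infty}\frac1{2t}\ln\mathbb E\,v(t)^2 .$$

This is the mean-field growth rate of the squared susceptibility, as used by Sompolinsky et al. (1988).

**Theorem 1.** *(a) There is a constant $K_s$, depending only on $s$, such that every dynamic solution satisfies*

$$\lambda_{\rm MF}\ \ge\ \frac{s-1}{2}-\frac{K_s\,g}{\sqrt{\tau_c}} .$$

*(b) Along any sequence of dynamic solutions with $g\le\bar g$ and $\tau_c\to\infty$,*

$$\limsup\lambda_{\rm MF}\le\max\Big(\frac{s-1}{2},\frac{\bar g}{s}\Big).$$

*In particular, $\lambda_{\rm MF}\to(s-1)/2$ if $\bar g\le s(s-1)/2$.*

Thus a dynamic solution whose exponent is at most $(s-1)/2-\epsilon$ has $\tau_c\le(K_sg/\epsilon)^2$.

### The Exponent of the Finite Network

Mean-field theory takes $N\to\infty$ before $t\to\infty$, so it might overweight rare events. Our second result takes the long-time limit first.

For $\sigma>0$, equation 1 is elliptic and dissipative, and has a unique stationary law. Put $G=sI+gJ$ and $\Phi'=\operatorname{diag}\phi'(x_i)$. Let $U(t,u)$ be the propagator of

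$$\dot v=A(t)v,\qquad A=-I+G\Phi',$$

along the stationary process. By the subadditive ergodic theorem, for fixed $J$ and almost every realization of the noise,

$$\lambda_N:=\lim_{t\to\infty}\frac1t\ln\|U(t,0)\|=\lim_{t\to\infty}\frac1t\,\mathbb E\ln\|U(t,0)\|.$$

For $g=0$, integration by parts against the stationary density gives $\lambda_N=\mathbb Ef'(x_1)=-2\mathbb Ef(x_1)^2/\sigma^2<0$.

**Theorem 2.** *(a) Let $g,\sigma>0$ satisfy*

$$\Lambda:=\frac{s-1}{2}-\frac{s\sigma^2}{2(s-1)}-\frac{4g^2}{\sigma^2}>0 .$$

*For every $\epsilon>0$, the probability over $J$ that $\lambda_N\ge\Lambda-\epsilon$ tends to 1 as $N\to\infty$.*

*(b) For every $\sigma,\epsilon>0$ there is $g_0>0$ such that $\lambda_N\le(s-1)/2+\epsilon$ for all $N$, all $g\le g_0$, and all $J$ with $\|J\|\le3$.*

The two parts show that $\lambda_N$ approaches $(s-1)/2$ in probability when $N\to\infty$, $g\to0$ and $\sigma\to0$, in that order.

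## Analysis of the Mean-Field Exponent

Fix a dynamic solution and set $\gamma=g/\sqrt{\tau_c}$. Since $C(0)\le1$,

$$\mathbb E(\eta(t)-\eta(u))^2\le2\gamma^2|t-u|. \tag{4}$$

By (D1), the pair $(x,\eta)$ is stationary and

$$|x(t)-y(t)|\le s,\qquad y(t):=\int_{-\infty}^te^{-(t-u)}\eta(u)\,du. \tag{5}$$

### Quiet Periods of the Input

We begin with a standard chaining estimate (see Li and Shao, 2001). It uses the inequality of Šidák (1967): centered jointly Gaussian variables satisfy $\mathbb P(|Z_k|\le z_k\text{ for all }k)\ge\prod_k\mathbb P(|Z_k|\le z_k)$.

**Lemma 1.** *There is an absolute constant $K_0$ such that, for $\delta>0$ and $D\ge\delta^2/\gamma^2$,*

$$\mathbb P\big(|y(0)|\le1,\ |\eta|\le\delta\text{ on }[0,D]\big)\ge c\,e^{-K_0\gamma^2D/\delta^2},$$

*with $c>0$ independent of $D$.*

*Proof.* Let $n_0$ be the least integer with $2^{n_0}\ge\gamma^2D/\delta^2$. For each $n=n_0+j\ge0$, divide $[0,D]$ into $2^n$ equal intervals. Require the increment of $\eta$ over each to be at most $2^{-|j|/4}\delta/24$ in modulus. Also require $|\eta(0)|\le\delta/2$ and $|y(0)|\le1$.

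Every dyadic point is reached from 0 with at most one increment per level, and $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$. These requirements therefore imply the event in the lemma.

By equation 4, an increment at level $n$ has standard deviation at most $\sqrt2\,\delta\,2^{-j/2}$. The negative logarithm of the probability of its requirement is $O(1+|j|)$ for $j\le0$ and $O(\exp(-c'2^{j/2}))$ for $j>0$, with absolute constants. Multiplying by $2^n$ and summing gives $O(2^{n_0})$. Šidák's inequality completes the proof. ∎

### Lingering near the Unstable State

No external noise is available to place a unit near zero, and the past of $\eta$ may determine its future. We therefore steer the unit with two pulses shaped like the covariance $R$. The first erases the past, and the second is tuned to leave the unit between its two stable states.

**Lemma 2.** *There are $\delta_0,K_1>0$, depending only on $s$, such that for $0<\delta\le\delta_0$ and $r=4\delta/a$,*

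$$\liminf_{T\to\infty}\frac1T\ln\mathbb P\big(|x|\le r\text{ on }[0,T]\big)\ge-a-\frac{K_1\gamma^2}{\delta^2}.$$

*Proof.* Choose $x_1>0$ with $f(x_1)>0$ and $b:=-f'(x_1)>0$. Set $I_+=[x_1,\infty)$ and $I_-=-I_+$, so that $f'\le-b$ on both half-lines. Take $\delta_0\le1/2$ small enough that $2\delta<f(x_1)$, $r<x_1$ and $f(r)\ge3\delta$ whenever $\delta\le\delta_0$. The signs of the velocity at the endpoints give two facts.

1. A trajectory cannot leave $I_+$ while its input is at least $-2\delta$, or leave $I_-$ while its input is at most $2\delta$.
2. A trajectory cannot enter $[-r,r]$ from outside while its input has modulus at most $2\delta$.

Choose $u_0>0$ with $R\ge R(0)/2$ on $[0,u_0]$. Choose $H$ so large that an input of at least $H/2-2\delta$, applied for a time $u_0$, carries every $x\ge-s-2$ into $I_+$. This is possible because $f(x)\ge-x-s$. Define the pulse

$$h(t)=H\,R(t)/R(0).$$

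By (D2), $0\le h\le H$, and there is $L\ge u_0$ such that $h(t)\le\delta$ for $|t|\ge L$. In the rest of the proof $T$ is large, and $K$ and $c$ denote positive constants independent of $T$.

Let $S=2L+2aT/b$ and

$$\eta_\alpha(t)=\eta(t)-h(t+S)+\alpha h(t),\qquad0\le\alpha\le1.$$

Let $\mathcal Q$ be the event that $|y(-S)|\le1$ and $|\eta|\le\delta$ on $[-S,L+T]$. Let $\mathcal E$ be the set of inputs for which every trajectory satisfying the inequality in equation 5 at time $-S$ stays in $[-r,r]$ during $[L,L+T]$. By stationarity, it suffices to bound $\mathbb P(\eta\in\mathcal E)$ from below.

Assume that $\mathcal Q$ holds. For the input $\eta_\alpha$, the initial values allowed by equation 5 lie in $B=[-s-1-H,\,s+2]$. This input is at most $2\delta-H/2$ on $[-S,-S+u_0]$, and at most $2\delta$ on $[-S,-L]$. Every trajectory from $B$ therefore lies in $I_-$ throughout $[-S+u_0,-L]$, an interval of length at least $2aT/b$. At time $L+T$, any two such trajectories differ by at most

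$$K e^{-2aT}e^{aT}\le r/2. \tag{6}$$

Let $z_\alpha$ be the trajectory with input $\eta_\alpha$ and $z_\alpha(-S)=0$. For $\alpha=0$ it stays in $I_-$ until time $L+T$. For $\alpha=1$, the input is at least $-2\delta$ on $[-S+L,L+T]$. Since $z_1(-S+L)$ is bounded independently of $T$,

$$z_1(0)\ge-s-2\delta-Ke^{-(S-L)}\ge-s-2.$$

The second pulse then carries $z_1$ into $I_+$, where it remains until time $L+T$. By continuity, $z_{\alpha_*}(L+T)=0$ for some $\alpha_*\in(0,1)$.

Because $f'(z_\alpha)<0$ on $[-S+u_0,-L]$, the amplification along $z_\alpha$ satisfies $M(L+T,u)\le Ke^{aT}$ for all $u\in[-S,L+T]$. Hence

$$0\le\partial_\alpha z_\alpha(L+T)=\int_{-S}^{L+T}M(L+T,u)h(u)\,du\le KTe^{aT}.$$

It follows that $|z_\alpha(L+T)|\le r/2$ on a set of $\alpha\in[0,1]$ of measure at least $cT^{-1}e^{-aT}$. For these $\alpha$, equation 6 places every trajectory from $B$ in $[-r,r]$ at time $L+T$. Since $|\eta_\alpha|\le2\delta$ on $[L,L+T]$, fact 2 shows that $\eta_\alpha\in\mathcal E$.

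By Fubini's theorem, some nonrandom $\alpha$ satisfies

$$\mathbb P(\eta_\alpha\in\mathcal E)\ge cT^{-1}e^{-aT}\,\mathbb P(\mathcal Q).$$

By the Cameron–Martin formula, the law of $\eta_\alpha$ has density $\exp(Z-\mathbb EZ^2/2)$ with respect to that of $\eta$, where

$$Z=H\,(\alpha\eta(0)-\eta(-S))/R(0).$$

The variance of $Z$ is bounded independently of $T$. For each $p>1$, Hölder's inequality therefore gives $\mathbb P(\eta_\alpha\in\mathcal E)\le K_p\,\mathbb P(\eta\in\mathcal E)^{1/p}$. Apply Lemma 1 to $\mathcal Q$, let $T\to\infty$, and then let $p\to1$. This proves the lemma with $K_1=K_0(1+2a/b)$. ∎

*Proof of Theorem 1(a).* Equation 3 gives

$$v(t)=M(t,0)v(0)+\int_0^tM(t,u)\zeta(u)\,du, \tag{7}$$

so $\mathbb Ev(T)^2\ge\mathbb EM(T,0)^2$. On the event in Lemma 2, $M(T,0)\ge e^{(a-sr^2)T}$. Therefore

$$2\lambda_{\rm MF}\ge a-\frac{32s\delta^2}{a^2}-\frac{K_1\gamma^2}{\delta^2}.$$

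If $\gamma\le\delta_0^2$, take $\delta^2=\gamma$. Otherwise the result follows from $\lambda_{\rm MF}\ge-1$, after increasing $K_s$. ∎

### The Matching Upper Bound

*Proof of Theorem 1(b).* Define

$$m(t)=\mathbb E\big[\phi'(x(t))M(t,0)\big],\qquad k(t)=\Big(\mathbb E\big[\phi'(x(t))^2M(t,0)^2\big]\Big)^{1/2},$$

and let $\omega(t)=(\mathbb Ew(t)^2)^{1/2}$. Equation 7, independence and Minkowski's inequality give

$$\omega(t)\le k(t)+g\int_0^tk(t-u)\omega(u)\,du.$$

Suppose that $z>0$ satisfies

$$g\int_0^\infty e^{-zt}k(t)\,dt<1. \tag{8}$$

Then $\int_0^\infty e^{-zt}\omega(t)\,dt<\infty$. Since $\dot v=-v+sw+\zeta$, this implies $\mathbb Ev(t)^2=O(e^{2zt})$, so $\lambda_{\rm MF}\le z$. We will show that condition 8 eventually holds for every $z>\max(a/2,\bar g/s)$.

For the trajectory started from 0 at time $t_0<0$, Gaussian integration by parts gives

$$\mathbb E\big[\phi(x(0))\eta(-t)\big]=\int_0^{|t_0|}\mathbb E\big[\phi'(x(0))M(0,-u)\big]R(u-t)\,du .$$

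The integrand is nonnegative. By (D1), Fatou's lemma and the Cauchy–Schwarz inequality,

$$\int_0^\infty m(u)R(u-t)\,du\le\sqrt{C(0)R(0)}=R(0)/g .$$

When $\tau_c\ge2$, we have $R\ge R(0)/2$ on $[0,1]$. Also $k(t)^2\le e^{at}m(t)$. For every $t\ge0$, it follows that

$$\int_t^{t+1}m(u)\,du\le\frac2g,\qquad g\int_t^{t+1}e^{-au/2}k(u)\,du\le\sqrt{2g}. \tag{9}$$

Since $z>a/2$, the tail of the expression in condition 8 is uniformly small.

It suffices to consider subsequences along which $g\to g_*$ and $\phi'(x(0))$ converges in law to a variable $q\in[0,1]$. If $g_*=0$, the second bound in equation 9 already gives condition 8.

Suppose $g_*>0$. Because $\mathbb E(\phi(x(t))-\phi(x(u)))^2\le2|t-u|/\tau_c$, the difference $\ln M(t,0)-tf'(x(t))$ tends to zero in probability for each fixed $t$. Thus

$$m(t)\to\mathbb E\big[qe^{t(sq-1)}\big],\qquad k(t)^2\to\mathbb E\big[q^2e^{2t(sq-1)}\big].$$

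The first bound in equation 9 passes to the limit for every $t$, which forces $q\le1/s$ almost surely. Hence $\lim k(t)\le1/s$. The upper limit of the expression in condition 8 is then at most $g_*/(sz)<1$. ∎

## Analysis of the Finite Network

The stationary state of equation 1 depends on $J$ in an unknown way. We therefore prove estimates that are uniform over initial states, first for a fixed time interval and then for long times. We assume $\Lambda>0$ until the last subsection. The norm $|\cdot|$ is Euclidean. Constants $K,c>0$ may depend on $s$, $g$ and $\sigma$, but never on $N$.

### Properties of the Connectivity

**Lemma 3.** *There are $c_0>0$, $k_N\to\infty$ and $\epsilon_N\to0$ such that the following hold with probability tending to 1.*

1. *$\|J\|^2\le4.1$.*
2. *$|\operatorname{tr}(D_1J\cdots D_kJ)|\le\epsilon_NN$ for all $1\le k\le k_N$ and all diagonal matrices $D_l$ with entries in $[-1,1]$.*
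3. *For disjoint index sets with $|I|\ge0.4N$ and $|S|\le0.3N$, the submatrix $J_{I,S}$ satisfies $|J_{I,S}u|\ge c_0|u|$ for all $u$.*
4. *All entries of $G$, and its least singular value, have modulus at least $N^{-3}$.*

*Proof.* Property 1 follows from the standard limit $\|J\|\to2$.

For property 2, it suffices to treat a fixed $k$ and a fixed tolerance $\epsilon$. A closed walk contributes to the expected trace only if it uses every directed edge an even number of times. It then has at most $k/2$ vertices, so the expected trace is $O(1)$, uniformly in the $D_l$.

On the convex set $\|J\|\le3$, the trace divided by $N$ is $O(N^{-1/2})$-Lipschitz in the Frobenius norm. Composing it with the projection onto this set changes its mean by $o(1)$, because $\|J\|$ has Gaussian tails. Gaussian concentration bounds the probability of a deviation $\epsilon$ by $2e^{-c\epsilon^2N^2}$. A sufficiently fine grid for the $D_l$ has only $e^{O(N)}$ points, so a union bound applies.

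For property 3, a fixed unit vector $u$ satisfies $\mathbb P(|J_{I,S}u|\le4c_0)\le(Kc_0)^{0.4N}$. There are at most $4^N$ pairs of sets, and a $c_0$-net of unit vectors has at most $(3/c_0)^{0.3N}$ points. For small $c_0$, the union bound tends to zero. Property 1 extends the bound from the net to all unit vectors.

For property 4, the claim about entries follows from a union bound. The distance from column $k$ of $G$ to the span of the others is at least $|sn_k+g\sum_{l\ne k}J_{lk}n_l|$, where $n$ is a unit normal to that span. Given $n$, this is the modulus of a Gaussian with mean $sn_k$ and variance $g^2(1-n_k^2)/N$. Treating $n_k^2\le1/2$ and $n_k^2>1/2$ separately, we see that it is below $N^{-2}$ with probability $O(N^{-3/2})$. The least singular value is at least $N^{-1/2}$ times the smallest of these $N$ distances. ∎

We now fix such a $J$, with $N$ large. Probabilities refer to the noise, and all estimates are uniform in this choice of $J$.

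### Separating a Unit from Its Input

With $\eta=gJ\phi(x)$ and $\zeta=gJ\Phi'v$, each pair $(x_i,v_i)$ solves the single-unit equations

$$dx=(f(x)+\eta)\,dt+\sigma\,dW,\qquad\dot v=f'(x)v+\zeta, \tag{10}$$

with noise $W_i$ and input $\Theta_i=(\eta_i,\zeta_i)$. We show that, in population averages, $W_i$ can be treated as independent of $\Theta_i$. The proof combines the approach to concentration of Chatterjee (2007) with the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma 4.** *Fix $\tau$. Let $\psi_i(w,\Theta)$ be continuously differentiable functions on $C[0,\tau]\times L^1[0,\tau]^2$, with values and derivatives bounded uniformly in $i$ and $N$. Let $\bar\psi_i(\Theta)$ be the average of $\psi_i(w,\Theta)$ over a Brownian path $w$, and put*

$$X=\frac1N\sum_i\big(\psi_i(W_i,\Theta_i)-\bar\psi_i(\Theta_i)\big).$$

*For large $N$, $\mathbb P(|X|\ge1)\le2e^{-c\sqrt N}$, uniformly over initial states with $|v(0)|^2=N$.*

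*Proof.* Constants here may depend on $\tau$ and on the bounds for the $\psi_i$. Let $D_h$ denote the derivative with respect to $W$ in the direction of a continuous path $h$. With $V=\operatorname{diag}(\phi''(x_j)v_j)$,

$$D_hx(t)=\sigma h(t)+\sigma\int_0^tU(t,u)A(u)h(u)\,du,\qquad D_hv(t)=\int_0^tU(t,u)GV(u)D_hx(u)\,du,$$

$$D_h\eta=gJ\Phi'D_hx,\qquad D_h\zeta=gJ(VD_hx+\Phi'D_hv).$$

Thus $D_h\eta$ and $D_h\zeta$ are finite sums of terms $Bh(u)$, possibly integrated over bounded ranges of times. Each $B$ is a constant times a product that begins with $J$. Its other factors are among $U$, $A$, $G$ and $\Phi'$, with at most one $V$.

We claim that $N^{-1}\sum_i|B_{ii}|\to0$, uniformly over times, trajectories and initial states. Since $\sum_jV_{jj}^2\le KN$, the part of $V$ with entries larger than $H$ in modulus has trace norm at most $KN/H$. It contributes at most $K/H$ to the average. For the remainder, write the sum as a trace against a diagonal matrix of signs, and expand each $U$ in its time-ordered series. The series converge uniformly in operator norm, and every term is controlled by property 2 of Lemma 3. Letting $N\to\infty$ and then $H\to\infty$ proves the claim.

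Let $W'$ be an independent copy of $W$, and let $\mathbb E'$ denote the average over $W'$. Write $\partial_i=D_{W_i'e_i}$. The claim gives

$$\frac1N\sum_i\mathbb E'\|\partial_i\Theta_i\|_{L^1}=o(1). \tag{11}$$

If $h(0)=0$ and $\int_0^\tau|\dot h|^2dt\le1$, the derivative formulas give $|D_h\eta|\le K$ and $|D_h\zeta|\le K\sqrt N$, and hence $|D_hX|\le K$. Equivalently, $\sum_i\mathbb E'(\partial_iX)^2\le K^2$. Therefore

$$\frac1N\sum_i\mathbb E'|\partial_iX|\le\frac K{\sqrt N}. \tag{12}$$

Both estimates hold for every $W$.

Put $F_i(w;W)=\psi_i(w,\Theta_i(W))e^{\theta X(W)}$. Let $W^\alpha$ be $W$ with its $i$th path replaced by $W_i\cos\alpha+W_i'\sin\alpha$. Exchanging $W_i$ and $W_i'$ shows that

$$\mathbb E\big[(\psi_i(W_i,\Theta_i)-\bar\psi_i(\Theta_i))e^{\theta X}\big]=\mathbb E\big[F_i(W_i;W^0)-F_i(W_i;W^{\pi/2})\big].$$

The pair $(W^\alpha,dW_i^\alpha/d\alpha)$ has the law of $(W,W_i')$, and the bounds on $\psi_i$ are uniform in $w$. Differentiating in $\alpha$, we bound the modulus of the right side by

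$$K\,\mathbb E\big[e^{\theta X}\big(\|\partial_i\Theta_i\|_{L^1}+|\theta|\,|\partial_iX|\big)\big].$$

Averaging over $i$ and using equations 11 and 12 gives

$$\Big|\frac d{d\theta}\ln\mathbb Ee^{\theta X}\Big|\le o(1)+\frac{K|\theta|}{\sqrt N}.$$

Integrate, and apply Markov's inequality with $\theta=\pm\sqrt N/(2K)$. ∎

### Amplification by a Single Unit

**Lemma 5.** *Fix $H\ge1$. Consider equation 10 on $[0,\tau]$, with $\tau\ge1$ and nonrandom initial values and continuous inputs satisfying*

$$|x(0)|\le H,\quad|v(0)|\ge\frac1H,\quad\int_0^1(\eta^2+\zeta^2)\,dt\le H^2,\quad\int_0^\tau\eta^2dt\le16g^2\tau .$$

*Then $\mathbb Ev(\tau)^2\ge\exp(2\Lambda\tau-K\sqrt\tau)$, where $K$ depends only on $s$, $g$, $\sigma$ and $H$.*

*Proof.* We first show that $\zeta$ cannot cancel the amplification. For small $\delta$,

$$v(\delta)=z_0+v(0)\Big(s\int_0^\delta\phi'(x)\,dt+O(H^2\delta^{3/2})\Big),$$

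where $z_0$ is nonrandom. Let $E_+$ be the event that the average of $\phi'(x)$ over $[0,\delta]$ is at least $2/3$, and $E_-$ the event that it is at most $1/3$. Fix $\delta<1$ small enough that the values of $v(\delta)$ on these two events differ by at least $s\delta/(4H)$.

We claim that $\mathbb P(E_\pm,\ x(\delta)\in dy)\ge c\,dy$ on $[-1,1]$. For the Brownian bridge from $x(0)$ to $y$, each event has probability bounded below, since it contains a tube around a path that spends most of the interval at 0 or at 2. The logarithm of the Girsanov density is

$$\frac1{\sigma^2}\int_0^\delta(f(x)+\eta)\,dx-\frac1{2\sigma^2}\int_0^\delta(f(x)+\eta)^2dt .$$

It has bounded $L^1$ norm under these bridges, by Itô's formula for $\int f(x)\,dx$ and the bound on $\int\eta^2$. Jensen's inequality, conditional on $E_\pm$, proves the claim.

Now $v(\tau)=M(\tau,\delta)v(\delta)+Y$, where $(M(\tau,\delta),Y)$ is independent of $v(\delta)$ given $x(\delta)$. The claim yields

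$$\mathbb Ev(\tau)^2\ge c\int_{-1}^1\mathbb E\big[M(\tau,\delta)^2\mid x(\delta)=y\big]\,dy. \tag{13}$$

To bound the integrand, let $Q$ be the law of $dx=(f(x)-2ax)\,dt+\sigma\,dW$, started from $y$ at time $\delta$. Its drift is odd and has derivative at most $-a$, so

$$\mathbb E_Qx(t)^2\le\frac{\sigma^2}{2a}+e^{-2a(t-\delta)},\qquad|\mathbb E_Qx(t)|\le e^{-a(t-\delta)} .$$

The relative entropy of $Q$ with respect to the true conditional law is

$$\frac1{2\sigma^2}\int_\delta^\tau\mathbb E_Q(2ax+\eta)^2dt\le\Big(a+\frac{8g^2}{\sigma^2}\Big)\tau+K\sqrt\tau .$$

Since $f'(x)\ge a-sx^2$, we also have $\mathbb E_Q\ln M(\tau,\delta)^2\ge(2a-s\sigma^2/a)\tau-K$. By Jensen's inequality, the logarithm of the integrand in equation 13 is at least this expectation minus the relative entropy, and hence at least $2\Lambda\tau-K\sqrt\tau$. ∎

### Growth over Long Times

Following the idea of incompressible vectors (Rudelson and Vershynin, 2008), call $v\ne0$ *spread* if at least $0.3N$ of its coordinates satisfy $|v_i|\ge\kappa|v|/\sqrt N$. The constant $\kappa$ is fixed by the next lemma, which says that a growing perturbation must spread.

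**Lemma 6.** *For a sufficiently small constant $\delta_1>0$ and $\kappa=\delta_1^2$, the following holds on every trajectory. If $|v(t+\delta_1)|\ge|v(t)|>0$, then $v(t)$ or $v(t+\delta_1)$ is spread.*

*Proof.* Take $\delta_1$ small enough that norms change by at most a factor of 2 in time $\delta_1$. Normalize $v=v(t)$ to have norm 1, and let $D$ be the average of $\Phi'$ over the interval. Then

$$v(t+\delta_1)=(1-\delta_1)v+\delta_1GDv+O(\delta_1^2).$$

The hypothesis forces $|Dv|\ge c$, with $c$ independent of the small number $\delta_1$.

Suppose neither vector is spread. Then there are sets $S$ and $S'$, each smaller than $0.3N$, outside which the two vectors have norms at most $\kappa$ and $2\kappa$ respectively. Restrict the expansion to the complement $I$ of $S\cup S'$. Property 3 of Lemma 3 gives

$$\delta_1gc_0(c-\kappa)\le\delta_1g\,|J_{I,S}(Dv)_S|\le K(\kappa+\delta_1^2),$$

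which is false for small $\delta_1$. ∎

Write $\mathcal L(T)=\mathbb E\ln\|U(T,0)\|$ for the stationary process.

**Lemma 7.** *As $N\to\infty$, $\mathcal L(N)/N\ge\Lambda-o(1)$.*

*Proof.* The stationary process is $\int_{-\infty}^te^{-(t-u)}G\phi(x(u))\,du$ plus an Ornstein–Uhlenbeck process with independent coordinates. For a suitable constant $K_2$, it follows that $|x(t)|\le K_2\sqrt N$ throughout $[0,N]$ with probability $1-o(1)$.

Fix a large $\tau$. Start from $|x(0)|\le K_2\sqrt N$ and a spread vector with $|v(0)|^2=N$. We count the units whose initial values and realized inputs satisfy the hypotheses of Lemma 5.

At least $0.3N$ units have $|v_i(0)|\ge\kappa$. Since $|\eta|^2\le4.1g^2N$, at most $0.26N$ violate the bound on $\int_0^\tau\eta_i^2$. By Markov's inequality, we can choose $H\ge1/\kappa$, independent of $\tau$, so that at most $0.02N$ violate the two upper bounds involving $H$. For a constant $H_\tau$, at most $0.01N$ violate

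$$|v_i(0)|+\|\zeta_i\|_{L^1}\le H_\tau. \tag{14}$$

On every trajectory, at least $0.01N$ units therefore satisfy all these conditions.

Let $(\tilde x,\tilde v)$ solve equation 10 from $(x_i(0),v_i(0))$ with noise $w$ and input $\Theta$. Define

$$\psi_i(w,\Theta)=\psi\Big(\tilde v(\tau),\int_0^\tau\tilde v^2dt\Big).$$

Here $\psi$ is smooth and compactly supported, $0\le\psi(p,q)\le p^2$, and $\psi(p,q)=p^2$ on the bounded set of values possible under condition 14.

Variations of $\tilde x$ are bounded by a constant times those of $(w,\eta)$. Variations of $\tilde v$ are bounded by a constant times $1+\|\tilde v\|_{L^2}$ times those of $(w,\Theta)$. The compact support of $\psi$ thus supplies the uniform bounds needed in Lemma 4. Lemmas 4 and 5 give, with probability at least $1-2e^{-c\sqrt N}$,

$$\frac{|v(\tau)|^2}N\ge\frac1N\sum_i\psi_i(W_i,\Theta_i)\ge0.01\,e^{2\Lambda\tau-K\sqrt\tau}-1=:\Gamma^2 . \tag{15}$$

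Here $K$ is independent of $\tau$, so $\tau^{-1}\ln\Gamma\to\Lambda$ as $\tau\to\infty$. Take $\tau$ large enough that growth by a factor $\Gamma/2$ needs at least one unit of time.

Now run the stationary process with $v(0)=(1,\dots,1)$. Set $t_0=0$. Let $t_{k+1}$ be the first time after $t_k$ at which $v$ is spread and $|v|\ge(\Gamma/2)|v(t_k)|$. If $|v(t_k+\tau)|\ge\Gamma|v(t_k)|$, apply Lemma 6 to the interval ending when the norm first reaches $\Gamma|v(t_k)|$ after $t_k$. This shows that $t_{k+1}\le t_k+\tau$.

At most $N+1$ of these stopping times lie in $[0,N]$. By equation 15 and the strong Markov property, all the steps that start there take time at most $\tau$, with probability $1-o(1)$. On that event,

$$\ln\|U(N,0)\|\ge(N/\tau-1)\ln(\Gamma/2)-K\tau .$$

On its complement, $\ln\|U(N,0)\|\ge-KN$. Let $N\to\infty$ and then $\tau\to\infty$. ∎

### Passage to Infinite Time

Growth over successive long intervals could cancel if their expanding directions were misaligned. The noise limits this loss. The last step of the proof is a sublevel-set argument of the kind used by Carbery et al. (1999).

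**Lemma 8.** *For all $T,T'\ge1$, $\ \mathcal L(T+T')\ge\mathcal L(T)+\mathcal L(T')-K\sqrt N$.*

*Proof.* Define

$$\Delta=\ln\|U(T',0)\|+\ln\|U(0,-T)\|-\ln\|U(T',-T)\|.$$

It suffices to show that $\mathbb P(\Delta>9n+\ln2)\le e^{-cn}$ for all $n\ge K_3\sqrt N$, with $K_3$ a large constant. Set $\delta=e^{-n}$, which is smaller than any fixed power of $1/N$. Below, we discard finitely many events of probability at most $\delta^c$.

Let $v$ be a top left singular vector of $U(0,-T)$, and let $p$ be a top right singular vector of $U(T',\delta)$. Both depend only on the trajectory outside $(0,\delta)$, and

$$\Delta\le\ln2-\ln|F|,\qquad F=p^{\mathsf T}U(\delta,0)v .$$

By property 4 of Lemma 3, we can choose $i$ and $j$ so that $(G^{\mathsf T}p)_i$, $G_{ij}$ and $v_j$ all have modulus at least $N^{-4}$.

Switching off the drift of equation 1 for a time $u$ changes the law of the trajectory by at most $K\sqrt{Nu}$ in total variation. This follows from Girsanov's theorem and Pinsker's inequality. Using it on $[-\delta^{1/4},0]$, we may assume that every $|x_k(0)|\ge\delta^{1/4}$. The representation of $x$ in the proof of Lemma 7 lets us also assume that every $|x_k(0)|\le n$.

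Next, switch off the drift on $[0,\delta]$ only. Given the trajectory outside this interval, the trajectory inside is then a Brownian bridge. Lévy's construction writes it as

$$x(t)=\hat x(t)+\sqrt\delta\,\big(\alpha\chi_1(t)e_j+\beta\chi_2(t)e_i\big).$$

Here $\chi_1$ and $\chi_2$ are tent functions of height 1 on the first and second halves of the interval. The variables $\alpha$ and $\beta$ are independent centered Gaussians of variance $\sigma^2/8$, independent of $\hat x$. We may assume that every coordinate of $\hat x$ stays within $\delta^{3/8}$ of its initial value, and that $(\alpha,\beta)$ lies in the square $|\alpha|,|\beta|\le\delta^{-1/8}$.

Differentiation gives

$$\partial_\alpha\partial_\beta F=\delta\iint\chi_2(t)\chi_1(u)\,\phi''(x_i(t))\,\phi''(x_j(u))\,\big[p^{\mathsf T}U(\delta,t)Ge_i\big]\big[e_i^{\mathsf T}U(t,u)Ge_j\big]\big[e_j^{\mathsf T}U(u,0)v\big]\,du\,dt .$$

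Throughout the square, each factor $\phi''$ has constant sign and modulus at least $c\delta^{1/4}e^{-2n}=c\delta^{9/4}$. The three brackets are within $O(\delta)$ of $(G^{\mathsf T}p)_i$, $G_{ij}$ and $v_j$. Thus the mixed derivative has constant sign and modulus at least $c\delta^{15/2}N^{-12}\ge\delta^8$.

Let $E$ be the part of the square where $|F|\le\delta^9$, and let $\alpha',\beta'$ be independent copies of $\alpha,\beta$. If all four points of $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ lie in $E$, integrating the mixed derivative gives $|\alpha-\alpha'|\,|\beta-\beta'|\le4\delta$. This has probability at most $K\sqrt\delta$. Two applications of the Cauchy–Schwarz inequality show that the probability that all four points lie in $E$ is at least $\mathbb P(E)^4$. Hence $\mathbb P(E)\le K\delta^{1/8}$, as required. ∎

*Proof of Theorem 2(a).* Lemma 8 gives $\mathcal L(kN)\ge k(\mathcal L(N)-K\sqrt N)$. Letting $k\to\infty$ and using Lemma 7,

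$$\lambda_N\ge\frac{\mathcal L(N)}N-\frac K{\sqrt N}\ge\Lambda-o(1).\qquad∎$$

### Sharpness at Weak Coupling

*Proof of Theorem 2(b).* Fix $\tau\ge1$ and any initial state. Error terms may depend on $s$, $\sigma$ and $\tau$, but are uniform in $N$, in the initial state, and in $\|J\|\le3$. For $0\le u\le\tau$, variation of constants gives

$$U(\tau,u)=\operatorname{diag}(M_i(\tau,u))+O(g)$$

in operator norm. Gaussian integration by parts gives

$$\mathbb E[x_i(\tau)W_i(1)]=\sigma\int_0^1\mathbb E\,U_{ii}(\tau,u)\,du .$$

The left side is at most the standard deviation of $x_i(\tau)$. The input $\eta_i(t)$ is an $O(g)$-Lipschitz function of the noise in the Cameron–Martin norm, so its standard deviation is $O(g)$ by the Gaussian Poincaré inequality. Integrating the linear part of equation 1 then bounds the standard deviation of $x_i(\tau)$ by $s+\sigma+O(g)$.

For $u\le1$ we have $M_i(\tau,0)\le e^aM_i(\tau,u)$. Thus $\mathbb EM_i(\tau,0)\le B+O(g)$, where $B=e^a(1+s/\sigma)$. Since $M_i(\tau,0)\le e^{a\tau}$,

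$$\mathbb E|U(\tau,0)v|^2\le\big(Be^{a\tau}+O(g)\big)|v|^2$$

for every $v$. Iterate this bound using the Markov property, sum over an orthonormal basis, and apply Jensen's inequality. The result is

$$\lambda_N\le\frac1{2\tau}\ln\big(Be^{a\tau}+O(g)\big).$$

Choose $\tau$ large and then $g$ small. ∎

## Discussion

In the settings we have studied, bistability separates two time scales that both diverge at the ordinary onset of chaos. Flips can be very rare while infinitesimal perturbations grow at half the rate at which a single unit leaves its unstable state. In particular, for fixed $s>1$ and bounded gain, no family of dynamic mean-field solutions has both $\tau_c\to\infty$ and $\lambda_{\rm MF}\to0$. This limits the use of slow flips as a substitute for tuning to the edge of chaos. It does not imply that a typical unit quickly loses its sign.

Theorem 1 constrains all dynamic solutions, but the evidence that very slow ones exist remains numerical. Theorem 2 needs no existence assumption, but it requires noise and a gain that is small compared with that noise. Neither theorem concerns a finite noise-free network. The events responsible for the growth are very rare, so we expect simulations with a few hundred units to give smaller exponents. It remains open how large $N$ must be, and whether the finite-network exponent has the same limit when the noise is removed at a fixed small gain.

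## References

Blumenthal, A., Xue, J. & Yang, Y. (2020) Lyapunov exponents for random perturbations of coupled standard maps. arXiv:2004.10626.

Carbery, A., Christ, M. & Wright, J. (1999) Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. 12:981-1015.

Chatterjee, S. (2007) Stein's method for concentration inequalities. Probab. Theory Relat. Fields 138:305-321.

Clark, D.G. (2026) Lyapunov spectrum of random neural networks. arXiv:2610.12426.

Cook, J. & Derrida, B. (1990) Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. J. Stat. Phys. 61:961-986.

Crisanti, A. & Sompolinsky, H. (2018) Path integral approach to random neural networks. Phys. Rev. E 98:062120.

Daido, H. (1984) Coupling sensitivity of chaos. Prog. Theor. Phys. 72:853-856.

Ginelli, F., Takeuchi, K.A., Chaté, H., Politi, A. & Torcini, A. (2011) Chaos in the Hamiltonian mean-field model. Phys. Rev. E 84:066211.

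Li, W.V. & Shao, Q.-M. (2001) Gaussian processes: inequalities, small ball probabilities and applications. Handbook of Statistics 19:533-597.

Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206:167-241.

Rudelson, M. & Vershynin, R. (2008) The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218:600-633.

Schuecker, J., Goedeke, S. & Helias, M. (2018) Optimal sequence memory in driven random networks. Phys. Rev. X 8:041029.

Šidák, Z. (1967) Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62:626-633.

Sompolinsky, H., Crisanti, A. & Sommers, H.J. (1988) Chaos in random neural networks. Phys. Rev. Lett. 61:259-262.

Stern, M., Istrate, N. & Mazzucato, L. (2023) A reservoir of timescales emerges in recurrent circuits with heterogeneous neural assemblies. eLife 12:e86552.

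Stern, M., Sompolinsky, H. & Abbott, L.F. (2014) Dynamics of random neural networks with bistable units. Phys. Rev. E 90:062710.

Takeuchi, K.A., Chaté, H., Ginelli, F., Politi, A. & Torcini, A. (2011) Extensive and subextensive chaos in globally coupled dynamical systems. Phys. Rev. Lett. 107:124101.

Velasco, D., López, J.M. & Pazó, D. (2021) Nonuniversal large-size asymptotics of the Lyapunov exponent in turbulent globally coupled maps. arXiv:2110.01949.

Wang, H.A. & Dai, W.P. (2026) Full Lyapunov spectra of random neural networks, part I: finite-time and asymptotic theory. arXiv:2610.14922.
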